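# Multivariate neutral-to-the-right priors without partial ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies random survival functions on $\mathbb R^d$ that are neutral to the right along every increasing chain and never produce two observations that agree in some, but not all, coordinates. We determine their laws along chains when the prior mean has a positive density. For $d=1$ there is no restriction on the Lévy intensity. For $d=2$, apart from two degenerate cases, the law must be beta-Stacy, and a precision function occurs if and only if it satisfies an explicit monotonicity and submodularity condition. The non-Dirichlet solutions are constructed as limits of lattice models. For $d\ge3$ only the Dirichlet law remains. Laws along chains do not determine a prior. However, if the posteriors are also neutral to the right, with fixed discontinuities only at the observations, then the prior is a Dirichlet process in every dimension $d\ge 2$.

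*MSC:* Primary 62G05; secondary 60G57, 62E10.

*Keywords:* Bayesian nonparametrics, beta-Stacy process, Dirichlet process, min-id distribution, neutrality.

## 1. Introduction

On the real line, the Dirichlet process [11] belongs to the large family of neutral-to-the-right (NTR) priors. By Doksum's theorem [8], these are the random survival functions $e^{-H}$ for which $H$ has independent increments. The family is conjugate, its Lévy intensity can be chosen freely, and it includes the beta and beta-Stacy priors of survival analysis [14, 20].

Brück [5] extended the construction to random vectors by setting

$$S(x)=\exp\big(-\mu((x,\infty]^\complement)\big),\tag{1}$$

where $\mu$ is a completely random measure (CRM) on $(-\infty,\infty]^d$. The reason given there for viewing (1) as a multivariate NTR prior is that $S$ is neutral along every increasing chain of points. The Dirichlet process on $\mathbb R^d$ has the same property, but its samples look different. Two observations from a Dirichlet process with continuous mean margins either coincide or differ in every coordinate. Samples from (1) typically contain *partial ties*, that is, distinct observations with a common coordinate. These ties enter the hitting scenarios in the posterior, see [5, Section 11].

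This raises the question of whether partial ties are a feature of the particular construction (1) or are forced by neutrality. We answer it for prior means with a positive density. In dimension $d\ge3$, every nondegenerate NTR prior has partial ties unless it agrees with a Dirichlet process along all chains. In dimension two there is an additional family, consisting of beta-Stacy laws whose precision functions we determine exactly. For instance, the homogeneous beta process occurs precisely when the prior mean is minimum-infinitely divisible (min-id). We also show that Doksum's conjugacy property singles out the Dirichlet process among all these priors.

The closest earlier results characterize the Dirichlet distribution and process through neutrality in several orders or with respect to several partitions [7, 10, 15, 4]. We borrow from them the idea of comparing two orders in which mass is removed. Their theorems do not apply here, because the two increasing paths around a rectangle split the mass into different groups. Their conclusion also fails here, as the bivariate family shows. Balan [1] studies a set-indexed notion of neutrality that involves all finite unions of rectangles. The spatial NTR processes of [16] and the bivariate priors of [13, 6] are built around a distinguished coordinate or a particular decomposition of the vector. Our existence proof uses the corner-flipping induction behind the Burke property of lattice growth models, see [2].

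Section 2 introduces the definitions. Section 3 contains the classification, examples and the main steps of the argument, and Section 4 treats conjugacy. All proofs are collected in Section 5, and Section 6 concludes.

## 2. Neutrality, partial ties and beta-Stacy laws

Let $P$ be a random probability measure on $\mathbb R^d$ with survival function $S(x)=P(\{y:y>x\})$, $x\in[-\infty,\infty)^d$. Inequalities between vectors are componentwise. We write $Q=\mathbb EP$ and $m=\mathbb ES$. The vectors $X_1,X_2,\dots$ are i.i.d. from $P$ conditionally on $P$, and $X_{i,j}$ is coordinate $i$ of $X_j$.

### 2.1. NTR priors and partial ties

A *chain* is a finite sequence $x_1\le\dots\le x_K$. The laws of the vectors $(S(x_j))_{j\le K}$, as the chain varies, are the *chain laws* of $P$.

**Definition 2.1.** $P$ is *NTR* if for every chain there are independent $[0,1]$-valued variables $R_1,\dots,R_K$ such that $(S(x_j))_{j\le K}\sim(R_1\cdots R_j)_{j\le K}$.

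By right-continuity of $S$, it is equivalent to use strictly increasing chains, as in [5].

**Definition 2.2.** $P$ has *no partial ties* if $\mathbb P(X_1\ne X_2\text{ and }X_{i,1}=X_{i,2}\text{ for some }i)=0$.

Any univariate NTR prior, placed on the diagonal of $\mathbb R^d$, satisfies both definitions. The following condition makes the problem multivariate.

**Condition 1.** $Q$ is equivalent to Lebesgue measure on a product of open intervals.

Under Condition 1, both definitions are also satisfied by $P=Q$ and by $P=\delta_Z$ with $Z\sim Q$. We call these two priors *degenerate*.

### 2.2. Beta-Stacy laws along chains

A *precision function* is a continuous function $w:(0,1)\to(0,\infty)$ that is bounded near $1$. Take a Poisson random measure (PRM) on $(0,1)\times(0,\infty)$ with intensity

$$w(v)\,dv\ \frac{e^{-uvw(v)}}{1-e^{-u}}\,du,\tag{2}$$

and let $H_w(c)$ be the sum of $u$ over its atoms $(v,u)$ with $v\ge c$. Since $(1-e^{-nu})/(1-e^{-u})=\sum_{k=0}^{n-1}e^{-ku}$, we have

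$$\mathbb Ee^{-nH_w(c)}=\prod_{k=0}^{n-1}\varphi_k(c),\qquad \varphi_k(c):=\exp\Big(-\int_c^1\frac{w(v)}{vw(v)+k}\,dv\Big).\tag{3}$$

In particular, $\varphi_0(c)=c$.

**Definition 2.3.** $P$ is *beta-Stacy along chains* with precision function $w$ if
$$(S(x_j))_{j\le K}\sim\big(e^{-H_w(m(x_j))}\big)_{j\le K}$$
for every chain with $m(x_K)>0$.

Such a prior is NTR. For $d=1$ it is the beta-Stacy process of [20], with the precision written as a function of the mean survival probability. A Dirichlet process with parameter $MQ$ satisfies the definition with $w\equiv M$, see [12].

## 3. NTR priors without partial ties

Our main result describes all chain laws that are compatible with Definitions 2.1 and 2.2. Recall that a function $A$ of two variables is *submodular* if $A(s,t)+A(s',t')\le A(s',t)+A(s,t')$ whenever $s\le s'$ and $t\le t'$.

**Theorem 3.1.** *Let $d\ge2$ and let $Q$ satisfy Condition 1.*

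*(i) Every nondegenerate NTR prior with mean $Q$ and no partial ties is beta-Stacy along chains, for a unique precision function $w$.*

*(ii) If $d=2$, a precision function $w$ arises in (i) if and only if $w$ is non-increasing and*
$$A(x):=\int_{m(x)}^1w(v)\,dv\tag{4}$$
*is submodular on $\{m>0\}$.*

*(iii) If $d\ge3$, a precision function $w$ arises in (i) if and only if it is constant.*

No smoothness of the density of $Q$ is assumed, and $P$ is not assumed to be discrete or infinitely divisible. Submodularity of $A$ says that $e^{-A}$ is totally positive of order two, which for bivariate survival functions is equivalent to being min-id [18]. Thus (ii) asks that $m$ be a decreasing convex function of the exponent $A$ of a min-id law, with infinite coordinates allowed.

**Remark 3.2.** Without partial ties, two observations coincide exactly when their first coordinates do. For $d\ge3$ the sample partition of a nondegenerate prior is therefore that of a Dirichlet process. In particular, Pitman–Yor weights with positive discount cannot be turned into a prior of this class, however the locations are allowed to depend on the weights.

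### 3.1. Examples

**Example 1 (Power precision functions).** Let $d=2$ and let $\chi=m\,\partial_1\partial_2m/(\partial_1m\,\partial_2m)$ be the cross-ratio function of $Q$, see [19]. For $w(c)=Mc^{-\alpha}$ we have, almost everywhere,
$$\partial_1\partial_2A=Mm^{-\alpha-1}\,\partial_1m\,\partial_2m\,(\alpha-\chi).$$
Hence $w$ occurs if and only if $0\le\alpha\le\operatorname{ess\,inf}\chi$. The value $\alpha=0$ gives the Dirichlet law. The value $\alpha=1$ gives the homogeneous beta process, which therefore occurs exactly when $Q$ is min-id. If $Q$ has independent margins, the admissible range is $[0,1]$.

The theorem also shows when the partial ties of a homogeneous prior (1) can be avoided without changing its chain laws.

**Corollary 3.3.** *Let $d\ge2$ and let $S$ be given by (1), where $\mu$ is a purely atomic CRM with intensity $\rho(du)\Lambda(dx)$ and no fixed atoms in $(-\infty,\infty]^d\setminus\{\infty\}$. Assume Condition 1. A prior with the same chain laws and no partial ties exists if and only if $d=2$ and $\rho(du)$ is proportional to $e^{-\theta u}(1-e^{-u})^{-1}du$ for some $\theta>0$.*

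The next example shows that Theorem 3.1 cannot be strengthened to identify the full law of $P$.

**Example 2 (Dirichlet along chains, but not Dirichlet).** Let $Q$ be uniform on $(0,1)^d$. Let $f_+(z)$ and $f_-(z)$ equal $\sin(4\pi z_1)\sin(4\pi z_2)$ on $\{z_1<\frac12<z_2\}$ and $\{z_2<\frac12<z_1\}$, respectively, and zero elsewhere. Put $P=\sum_jp_j\delta_{Z_j}$, with the following independent ingredients:

- $(p_j)$ are the ranked weights of a Dirichlet process;
- $(Z_1,Z_2)$ has density $1+f_+(z)f_-(z')$;
- $Z_3,Z_4,\dots$ are i.i.d. from $Q$.

The integral of $f_\pm$ over $\{z>x\}$ vanishes unless $x$ lies in the corresponding region, and points of the two regions are incomparable. Hence $\mathbb P(Z_1>x,Z_2>x')=m(x)m(x')$ for comparable $x,x'$, so $P$ has the chain laws of a Dirichlet process. It has no partial ties. It is not a Dirichlet process, because the locations of its two largest atoms are dependent.

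### 3.2. Local structure and lattice construction

We now state the steps leading to Theorem 3.1. Transforming each coordinate by its distribution function under $Q$ preserves all notions above. From now on we therefore assume that $Q$ has uniform margins on $(0,1)^d$, and we take $x\in[0,1)^d$. Define
$$m_n=\mathbb ES^n,\qquad m_0=1,\qquad g_k=m_{k+1}/m_k .$$
Each $m_n$ is Lipschitz and $m_n\ge m^n>0$, so each $g_k$ is positive and locally Lipschitz. In Definition 2.1 we have $\mathbb ER_j^n=m_n(x_j)/m_n(x_{j-1})$, where $x_0=0$. The chain laws of an NTR prior are thus determined by the $g_k$, and Definition 2.3 holds if and only if $g_k=\varphi_k\circ m$ for all $k$.

In the next three lemmas, $P$ is as in Theorem 3.1(i). A *slice* is obtained by freezing all but two coordinates, and the two free coordinates are written $(s,t)$. The first lemma compares the two increasing paths around a small square. For $\theta=\infty$, the ratio $\theta/(\theta+k)$ is read as $1$.

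**Lemma 3.4.** *On any slice, put $\lambda_k=-\partial_s\log g_k$ and $\kappa_k=-\partial_t\log g_k$. At almost every $(s,t)$ we have $\lambda_0,\kappa_0>0$, and there is $\theta\in[0,\infty]$ such that*
$$\frac{\lambda_k}{\lambda_0}=\frac{\kappa_k}{\kappa_0}=\frac{\theta}{\theta+k},\qquad k\ge1,\tag{5}$$
$$\lim_{h\downarrow0}\frac1h\,\mathbb E\big[(S(s,t)-S(s+h,t))^n\big]=m_n\lambda_0\prod_{k=1}^{n-1}\frac{k}{\theta+k},\qquad n\ge 2.\tag{6}$$

The second lemma integrates this local information.

**Lemma 3.5.** *There is a non-increasing precision function $w$ such that $g_k=\varphi_k\circ m$ for all $k$. If $d=2$, the function $A$ in (4) is submodular.*

In three dimensions one can also exchange a step in one direction with a pair of steps in the other two. This gives an additional identity, which has no counterpart in the plane.

**Lemma 3.6.** *If $d\ge3$, then $w$ is constant.*

For the construction in dimension two, fix a non-increasing precision function $w$ and put $W(c)=\int_c^1w(v)\,dv$. For $a=W(c)$ define
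$$H(a)=H_w(c),\qquad \vartheta(a)=cw(c),\qquad \beta(a)=\vartheta(a)+a.$$
Then $H$ has Lévy intensity $da\,e^{-u\vartheta(a)}(1-e^{-u})^{-1}du$. Since $d(\beta\circ W)=c\,dw$, the function $\beta$ is non-decreasing. It is continuous and extends continuously to $a=0$.

The last lemma builds one cell of a lattice. It splits the mass of an orthant into the mass $C$ of its corner cell, the mass $U$ directly above that cell, the mass $V$ directly to its right, and the remainder $r$.

**Lemma 3.7.** *Let $a\ge0$, $0<p_1,p_2<L\le p_1+p_2$ and $a+L<W(0+)$. Put*
$$R(v)=e^{-(H(a+v)-H(a))},\qquad \sigma=p_1+p_2-L,\qquad \omega=\beta(a+L)-\beta(a).$$
*There is a random probability vector $(C,U,V,r)$ with*
$$(V+r,\,r)\sim(R(p_1),R(L)),\qquad (U+r,\,r)\sim(R(p_2),R(L)),\tag{7}$$
*which has the following property. If $L\le1$, $\vartheta(a+L)\ge2\varepsilon$ and $\omega\le\varepsilon$ for some $\varepsilon>0$, then*
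$$\mathbb E[C(U+V)]\le K_\varepsilon(L\sigma+L^2\omega),\tag{8}$$
*where $K_\varepsilon$ depends only on $\varepsilon$.*

Property (7) gives exact neutrality on the lattice, and (8) makes partial ties disappear as the mesh tends to zero.

## 4. Conjugacy

For $d=1$, the posterior of an NTR prior is NTR, and its only new fixed discontinuities are at the observations [8, 12]. The following condition is the multivariate form of this property.

**Condition 2.** For every $n$, almost surely, the posterior of $P$ given $X_1,\dots,X_n$ is NTR, and for each $i$ the $i$-th margin of its mean has no atoms outside $\{X_{i,1},\dots,X_{i,n}\}$.

This condition excludes both the additional bivariate priors and priors such as that of Example 2.

**Theorem 4.1.** *Let $d\ge2$ and let $P$ be a nondegenerate NTR prior without partial ties that satisfies Condition 1. Then $P$ satisfies Condition 2 if and only if it is a Dirichlet process.*

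## 5. Proofs

In the proofs of Lemmas 3.4–3.6 we use two observations. First, the absence of partial ties gives
$$\epsilon_h:=\mathbb P\big(X_1\ne X_2,\ \min_i|X_{i,1}-X_{i,2}|<h\big)\longrightarrow0\qquad(h\downarrow0).\tag{9}$$
Second, neutrality gives
$$\mathbb E[S(x)S(y)^k]=g_k(x)\,m_k(y),\qquad x\le y.\tag{10}$$
On the box $[0,y]$, the function $g_k$ is therefore the survival function of the measure $B\mapsto\mathbb E[P(B)S(y)^k]/m_k(y)$. This measure is dominated by $Q/m_k(y)$ and so has a density. By Fubini's theorem, the following holds on every slice.

**(R)** The derivative $\partial_s\partial_tg_k$ is a non-negative locally integrable function. For almost every $s$, the map $t\mapsto-\partial_sg_k(s,t)$ has a non-increasing, locally absolutely continuous version with derivative $-\partial_s\partial_tg_k$. For $g_0=m$ this version is strictly positive, by Condition 1.

### Proof of Lemma 3.4

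Intersect all sets with the event that the frozen coordinates exceed their frozen values. For $h>0$ let
$$C=P((s,s+h]\times(t,t+h]),\qquad U=P((s,s+h]\times(t+h,1)),$$
$$V=P((s+h,1)\times(t,t+h]),\qquad r=S(s+h,t+h).$$
Let $R_1,R_2,R_3$ belong to the chain $(s,t)\le(s+h,t)\le(s+h,t+h)$. For $i\ge1$ and $k\ge0$,
$$\frac1h\mathbb E[(1-R_2)^iR_2^k]=\sum_{l=0}^i\binom il(-1)^l\,\frac{m_{k+l}(s+h,t)-m_{k+l}(s,t)}{h\,m_{k+l}(s,t)}.$$
This expression is locally bounded, uniformly in small $h$, and converges almost everywhere to
$$\lambda_{i,k}:=\sum_{l=0}^{i-1}\binom{i-1}l(-1)^l\lambda_{k+l}.$$
The analogous statement holds for a step in $t$. By independence,
$$\mathbb E[(C+U)^iVr^k]=m_{i+k+1}(s,t)\ \mathbb E[(1-R_2)^iR_2^{k+1}]\ \mathbb E[(1-R_3)R_3^k].$$
The chain through $(s,t+h)$ gives a similar formula. Since translation is continuous in $L^1_{\rm loc}$, we obtain in $L^1_{\rm loc}$
$$h^{-2}\,\mathbb E[(C+U)^iVr^k]\to m_{i+k+1}\,\lambda_{i,k+1}\,\kappa_k,$$
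$$h^{-2}\,\mathbb E[U^i(C+V)r^k]\to m_{i+k+1}\,\kappa_{i+k}\,\lambda_{i,k}.$$

The two random variables inside the expectations differ by at most $iC(U+V)$. Now $\mathbb E[C(U+V)]$ is the probability that $X_1$ lies in the cell and $X_2$ lies in one of the two strips. This event implies the event in (9). For given $X_1$, the points $(s,t)$ whose cell contains $X_1$ have area at most $h^2$. Therefore
$$h^{-2}\iint\mathbb E[C(U+V)]\,ds\,dt\le\epsilon_h\to0,$$
and the two limits agree almost everywhere. For $i=1,2$ this reads
$$\lambda_{k+1}\kappa_k=\kappa_{k+1}\lambda_k,\qquad(\lambda_{k+1}-\lambda_{k+2})\kappa_k=\kappa_{k+2}(\lambda_k-\lambda_{k+1}).\tag{11}$$

By (R), $\lambda_0,\kappa_0>0$ almost everywhere. As a limit of $h^{-1}\mathbb E[(1-R_2)R_2^k]$, the sequence $(\lambda_k)$ is non-negative and non-increasing, and it satisfies $\lambda_{k+1}^2\le\lambda_k\lambda_{k+2}$. The same holds for $(\kappa_k)$.

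If $\lambda_1=0$, then $\kappa_1=0$ by (11), and (5) holds with $\theta=0$. Otherwise all terms are positive, and the first identity in (11) gives $\lambda_k/\lambda_0=\kappa_k/\kappa_0=:e_k$. Dividing the second identity by $\lambda_0\kappa_0e_ke_{k+1}e_{k+2}$ yields
$$\frac1{e_{k+2}}-\frac1{e_{k+1}}=\frac1{e_{k+1}}-\frac1{e_k}.$$
Hence $1/e_k=1+k/\theta$ for some $\theta\in(0,\infty]$, which is (5).

Finally, the limit in (6) equals $m_n\lambda_{n,0}$. The stated product follows from (5) and the partial fraction identity
$$\sum_{l=0}^{n-1}\binom{n-1}l(-1)^l\frac\theta{\theta+l}=\prod_{k=1}^{n-1}\frac k{\theta+k},$$
in which the term $l=0$ is read as $1$. ∎

### Proof of Lemma 3.5

*Step 1: $g_k$ is a function of $m$.* On a slice, $m$ is strictly decreasing in each variable and tends to zero as either variable tends to $1$. Each level set $\{m=c\}$ with $0<c<m(0,0)$ is therefore a monotone rectifiable arc joining the two axes.

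By (5), outside a null set $E$ both $m$ and $g_k$ are differentiable and $\nabla g_k$ is a multiple of $\nabla m$. The coarea formula for Lipschitz functions [9, Section 3.4] gives
$$\int\mathcal H^1(E\cap\{m=c\})\,dc=\int_E|\nabla m|=0 .$$
For almost every $c$, the Lipschitz function $g_k$ thus has derivative zero almost everywhere along the arc $\{m=c\}$, so it is constant there. By continuity this holds for every $c$.

Moving along level arcs in the slices $(1,2),\dots,(1,d)$, we can set the coordinates $2,\dots,d$ to zero one after another. Hence
$$g_k=G_k\circ m,\qquad G_k(c):=g_k(1-c,0,\dots,0).$$
The function $G_k$ is locally Lipschitz on $(0,1]$, and $G_k(1)=1$.

*Step 2: the form of $G_k$.* Work on the slice $(1,2)$ with the other coordinates equal to zero. Let $f_s(t)>0$ be the version of $-\partial_sm(s,t)$ from (R). Wherever $\partial_sg_k$ and $\partial_sm\neq0$ exist, $G_k$ is differentiable at $c=m(s,t)$, with
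$$G_k'(c)=\frac{\partial_sg_k}{\partial_sm},\qquad \frac{cG_k'(c)}{G_k(c)}=\frac{\lambda_k}{\lambda_0}.$$
The map $t\mapsto m(s,t)$ is a Lipschitz homeomorphism of $(0,1)$ onto $(0,1-s)$, so it sends sets of full measure to sets of full measure. Using (R) for arbitrarily small $s$, we see that each $G_k'$ agrees almost everywhere with a continuous function. Thus $G_k\in C^1(0,1)$.

Define a continuous map $\theta:(0,1)\to[0,\infty]$ by $\theta(c)/(\theta(c)+1)=cG_1'(c)/G_1(c)$. Then (5) gives
$$G_k(c)=\exp\Big(-\int_c^1\frac{\theta(v)}{\theta(v)+k}\,\frac{dv}v\Big),\qquad k\ge1.\tag{12}$$

*Step 3: two monotone quantities.* For almost every $s$, and with $c=m(s,t)$, the functions
$$t\mapsto f_s(t)\,\frac{G_k(c)\,\theta(c)}{c\,(\theta(c)+k)},\qquad k\ge1,\tag{13}$$
$$t\mapsto f_s(t)\prod_{k=1}^{n-1}\frac{kG_k(c)}{\theta(c)+k},\qquad n\ge2,\tag{14}$$
are non-increasing on $(0,1)$. Indeed, both are continuous. The first agrees almost everywhere with $-\partial_sg_k$, so (R) applies. The second agrees almost everywhere with the limit in (6), and $S(s,t)-S(s+h,t)$ is non-increasing in $t$.

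If $\theta(c)=0$, then (13) with $k=1$ and $s<1-c$ gives $\theta=0$ on $(0,c]$. If $\theta(c)=\infty$, then (14) with $n=2$ gives $\theta=\infty$ on $(0,c]$. The open set $J=\{0<\theta<\infty\}$ is therefore either empty or an interval $(c_0,1)$.

If $J$ is empty, continuity gives $\theta\equiv0$ or $\theta\equiv\infty$. In the first case $m_2=m$, so $S$ is $\{0,1\}$-valued and $P$ is a point mass. In the second case $m_2=m^2$, so $P=Q$. Both cases are excluded.

*Step 4: the precision function.* Put $w(c)=\theta(c)/c$ on $J$. Take $c'<c$ in $J$ and $s<1-c$ as in Step 3, and choose $t<t'$ with $m(s,t)=c$ and $m(s,t')=c'$. By (12), $G_k(c')/G_k(c)\to1$. Multiplying (13) by $k/G_k(c)$ and letting $k\to\infty$ gives
$$f_s(t')\,w(c')\le f_s(t)\,w(c).\tag{15}$$
Again by (12), the logarithm of the ratio of (14) at $t'$ and at $t$ equals
$$-\Big(\int_{c'}^cw(v)\,dv+\theta(c')-\theta(c)\Big)\log n+O(1)\qquad(n\to\infty).$$
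This quantity is non-positive, so the bracket is non-negative. Hence $c\mapsto cw(c)+\int_c^{c_1}w(v)\,dv$ is non-increasing on $J$, for any fixed $c_1\in J$. It follows that $w$ has locally bounded variation and $c\,dw\le0$. Thus $w$ is non-increasing.

Suppose $c_0>0$. As $c'\downarrow c_0$, the point $t'$ stays away from $1$, so (15) bounds $w(c')$ from above. Monotonicity bounds it away from zero. Then $c_0\in J$ by continuity, a contradiction.

Hence $J=(0,1)$, $w$ is a non-increasing precision function, and $G_k=\varphi_k$ by (12). For $d=2$ we have $\partial_sA=w(m(s,t))f_s(t)$, which is non-increasing in $t$ by (15). Integrating in $s$ shows that $A$ is submodular. ∎

### Proof of Lemma 3.6

Write $(s,t,z)$ for the first three coordinates and set the others to zero. Define
$$\Box F(s,t,z)=F(s,t,z)-F(s+h,t,z)-F(s,t+h,z)+F(s+h,t+h,z),$$
$$DF(s,t,z)=F(s,t,z)-F(s,t,z+h).$$
Applying (10) with $k=1$ to each term gives
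$$\mathbb E[\Box S(s,t,z)\,DS(s+h,t+h,z)]=\Box g_1(s,t,z)\,Dm(s+h,t+h,z),$$
$$\mathbb E[DS(s,t,z)\,\Box S(s,t,z+h)]=Dg_1(s,t,z)\,\Box m(s,t,z+h).$$
With $B=(s,s+h]\times(t,t+h]$, the left-hand sides are the probabilities of the events
$$\{X_1\in B\times(z,1),\ X_2\in(s+h,1)\times(t+h,1)\times(z,z+h]\},$$
$$\{X_1\in B\times(z+h,1),\ X_2\in(s,1)\times(t,1)\times(z,z+h]\}.$$
Their symmetric difference is contained in the event in (9). For given $X_1,X_2$, the points $(s,t,z)$ for which either event occurs have volume at most $h^3$. The two sides therefore differ by at most $h^3\epsilon_h$ in $L^1$.

For $F\in\{m,g_1\}$, the density obtained from (10) shows that $h^{-2}\Box F\to\partial_s\partial_tF$ in $L^1_{\rm loc}$. Also $h^{-1}DF\to-\partial_zF$ in $L^1_{\rm loc}$, with locally uniform bounds. Dividing by $h^3$ and letting $h\downarrow0$ gives
$$\partial_s\partial_tg_1\ \partial_zm=\partial_zg_1\ \partial_s\partial_tm\qquad\text{a.e.}$$
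Since $g_1=\varphi_1\circ m$ and $\partial_zm<0$ almost everywhere, we get $\partial_s\partial_tg_1=\varphi_1'(m)\,\partial_s\partial_tm$.

By (R), for almost every $(s,z)$ the map $t\mapsto\varphi_1'(m)=\partial_sg_1/\partial_sm$ is locally absolutely continuous. Its derivative is
$$\frac{\partial_s\partial_tg_1-\varphi_1'(m)\,\partial_s\partial_tm}{\partial_sm}=0 .$$
Thus $\varphi_1'$ is constant on $(0,m(s,0,z))$. Letting $s,z\downarrow0$ shows that $\varphi_1$ is affine. By (3),
$$\varphi_1(c)/\varphi_1'(c)=c+1/w(c),\tag{16}$$
so $w$ is constant. ∎

### Proof of Lemma 3.7

*Step 1: comparison with a Dirichlet process.* Put $\vartheta_*=\vartheta(a+L)$ and $r=R(L)$. Let $\mathbb P_0$ be the law of $(R(v))_{v\le L}$ when $\vartheta(a+v)$ is replaced by $\vartheta_*+L-v$ in the Lévy intensity. By [12], this is the survival function of a Dirichlet process whose parameter is Lebesgue measure on $[0,L]$ plus mass $\vartheta_*$ beyond $L$. Under $\mathbb P_0$ we can therefore write
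$$R(v)=1-(1-r)F(v).$$
Here $r\sim\mathrm{Beta}(\vartheta_*,L)$, and $F$ is the distribution function of an independent Dirichlet process whose parameter is Lebesgue measure on $[0,L]$.

The intensity under $\mathbb P_0$ is the true intensity multiplied by $\exp(-u[\beta(a+L)-\beta(a+v)])$. By the Laplace functional of a PRM, $\mathbb P_0$ has density proportional to $1/\tau$ with respect to the true law, where
$$\begin{aligned}\tau&=\exp\Big(\int_0^L[\beta(a+L)-\beta(a+v)]\,dH(a+v)\Big)\\&=\exp\Big(-\int_0^L\log R(v)\,d\beta(a+v)\Big)\in[1,r^{-\omega}].\end{aligned}$$
Hence the true law has density $\tau/\mathbb E_0\tau$ with respect to $\mathbb P_0$, and $1\le\mathbb E_0\tau<\infty$.

*Step 2: the coupling.* For $0<p<L$, let $b_p$ be the $\mathrm{Beta}(p,L-p)$ density and put
$$T_p(r,y)=\mathbb E_0[\tau\mid r,\ F(p)=y]\in[1,r^{-\omega}].$$
Given $F(p)=y$, we have $F=yF_1$ on $[0,p]$ and $F=y+(1-y)F_2$ on $(p,L]$, where the law of $(F_1,F_2)$ does not depend on $y$. Since $\beta$ is non-decreasing, $\tau$ is non-decreasing in $F$. Thus $T_p(r,y)$ is non-decreasing in $y$.

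Under the true law, we couple
$$Y\sim\frac{1-R(p_1)}{1-r}\qquad\text{and}\qquad Z\sim\frac{R(p_2)-r}{1-r}$$
conditionally on $r$. Since $L-p_2=p_1-\sigma$, their conditional densities are
$$f_Y(y)=\frac{b_{p_1}(y)\,T_{p_1}(r,y)}{\mathbb E_0[\tau\mid r]},\qquad f_Z(y)=\frac{b_{p_1-\sigma}(y)\,T_{p_2}(r,1-y)}{\mathbb E_0[\tau\mid r]}.$$
The ratio $b_{p_1}/b_{p_1-\sigma}$ is proportional to $(y/(1-y))^\sigma$, with $\sigma\ge0$. Therefore $f_Y/f_Z$ is non-decreasing.

Take the maximal coupling. With probability $\int f_Y\wedge f_Z$, draw $Y=Z$ from the normalized density $f_Y\wedge f_Z$. Otherwise draw $Y$ and $Z$ independently from the normalized densities $(f_Y-f_Z)_+$ and $(f_Z-f_Y)_+$. Monotonicity of the ratio ensures $Y\ge Z$. Hence
$$C=(1-r)(Y-Z),\qquad U=(1-r)Z,\qquad V=(1-r)(1-Y)$$
are non-negative, and (7) holds.

*Step 3: the estimate.* We have $C(U+V)\le(1-r)\mathbf 1_{\{Y\ne Z\}}\big(Y(1-Y)+Z(1-Z)\big)$. Using $\mathbb E_0\tau\ge1$, the bounds on $T_p$, and $\int y(1-y)b_p(y)\,dy\le L/4$, we obtain
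$$\begin{aligned}\mathbb E[C(U+V)]&\le\mathbb E\Big[(1-r)\int_0^1y(1-y)\,|f_Y-f_Z|\,dy\Big]\\&\le\mathbb E_0[1-r]\int_0^1y(1-y)\,|b_{p_1}-b_{p_1-\sigma}|\,dy+\frac L2\,\mathbb E_0[r^{-\omega}-1].\end{aligned}$$
Now
$$y(1-y)b_p(y)=\frac{p(L-p)}L\cdot\frac{\Gamma(L+1)}{\Gamma(p+1)\Gamma(L-p+1)}\,y^p(1-y)^{L-p}.$$
For $L\le1$, its derivative in $p$ is bounded by an absolute constant times $1+|\log y|+|\log(1-y)|$. The remaining integral is thus at most a constant times $\sigma$. Moreover, $\mathbb E_0[1-r]\le L/(2\varepsilon)$ and
$$\mathbb E_0r^{-\omega}=\frac{\Gamma(\vartheta_*-\omega)\,\Gamma(\vartheta_*+L)}{\Gamma(\vartheta_*)\,\Gamma(\vartheta_*+L-\omega)}\le\exp\big(L\omega\,(\log\Gamma)''(\varepsilon)\big).$$
Since $L\omega\le\varepsilon$, these bounds give (8). ∎

### Proof of Theorem 3.1

Lemmas 3.5 and 3.6 give (i) and the necessity in (ii) and (iii). Uniqueness of $w$ follows from (16). The Dirichlet process gives sufficiency in (iii), since its atoms are i.i.d. from $Q$ and so have distinct coordinates. It remains to construct the prior when $d=2$, $w$ is non-increasing and $A$ is submodular.

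*Step 1: a lattice prior.* Consider the grid $\{0,1/N,\dots,(N-1)/N\}^2$. Prescribe for each edge $x\le y$ the law of $\exp(-[H(A(y))-H(A(x))])$. For a cell with lower left corner $x_{00}$, lower right corner $x_{10}$, upper left corner $x_{01}$ and upper right corner $x_{11}$, put
$$a=A(x_{00}),\qquad p_1=A(x_{10})-a,\qquad p_2=A(x_{01})-a,\qquad L=A(x_{11})-a.$$
Lemma 3.7 applies, because $A$ is submodular and strictly increasing in each coordinate. Label the bottom, right, left and top edges of the cell by
$$V+r,\qquad \frac r{V+r},\qquad U+r,\qquad\frac r{U+r}.$$
By (7), the first two labels are independent with the prescribed laws, and so are the last two. Conditioning gives a Markov kernel from the first pair to the second pair that preserves their product.

Start with independent labels on the bottom and right sides of the grid. Fill in each cell once its bottom and right labels are known, using its kernel and independent randomness. Every increasing path between the extreme corners of the grid arises from the initial path by successively replacing the bottom and right edges of a cell by its left and top edges. At each replacement, the labels on the current path are independent of the randomness of that cell. By induction, the labels along every such path are independent and have the prescribed laws.

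Let $S_N(x)$ be the product of the labels along an increasing path from $0$ to $x$. This does not depend on the path. Set $S_N=0$ at grid points with a coordinate equal to $1$. All $N^2$ cells of the unit square then receive non-negative mass. Spread the mass of each cell according to $Q$ conditioned on that cell, and call the result $P_N$. Then $\mathbb EP_N=Q$, and $P_N$ satisfies Definition 2.3 for all chains in the grid.

*Step 2: partial ties on the lattice.* For a cell $B$, let $B^+$ be the union of the cells above it in its column and to its right in its row. Put
$$\delta_N=\sum_B\mathbb E[P_N(B)P_N(B^+)].$$
Fix $\eta\in(0,1/2)$. The cells not contained in $[\eta,1-\eta]^2$ contribute at most their $Q$-mass, which is at most $4\eta+4/N$.

Each remaining cell contributes at most $\mathbb E[C(U+V)]$. On these cells $\vartheta$ is bounded away from zero, $\max L=O(1/N)$, and $\max\omega\to0$ by uniform continuity of $\beta$. The sum of the $\sigma$'s telescopes to a rectangle increment of $-A$ and is bounded. By (8), their total contribution is $O(1/N)+O(\max\omega)$. Letting $N\to\infty$ and then $\eta\downarrow0$ shows that $\delta_N\to0$.

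*Step 3: the limit.* The probability measures on $[0,1]^2$ form a compact space. Hence $P_N$ converges in law along a subsequence to some $P$, and $\mathbb EP=Q$. The boundary of any fixed orthant is then almost surely $P$-null, so the finite-dimensional laws of the survival functions converge. Rounding a chain down to the grid gives a chain and changes each value of $S_N$ by at most $2/N$ in $L^1$. As $H_w$ is stochastically continuous, $P$ is beta-Stacy along chains with precision $w$. In particular it is NTR. It is nondegenerate because $c<\varphi_1(c)<1$ for $c\in(0,1)$.

The probability that two draws fall in the same column of the $N$-th grid depends only on the chain $(j/N,0)_j$. It is thus the same for $P_N$ and $P$, and it is at least $\mathbb P(X_{1,1}=X_{1,2})$. Two draws from $P_N$ therefore fall in the same cell with probability at least $\mathbb P(X_{1,1}=X_{1,2})-2\delta_N$. Since $\mathbb E[P_N\otimes P_N]\to\mathbb E[P\otimes P]$ weakly, the portmanteau theorem gives
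$$\mathbb P(\|X_1-X_2\|_\infty\le\eta)\ge\mathbb P(X_{1,1}=X_{1,2})\qquad\text{for every }\eta>0.$$
Hence the events $\{X_1=X_2\}$ and $\{X_{1,1}=X_{1,2}\}$ agree almost surely. The same argument applies to rows, so $P$ has no partial ties. ∎

### Proof of Corollary 3.3

Put $\Phi(n)=\int(1-e^{-nu})\rho(du)$. Then $m_n=m^{\Phi(n)/\Phi(1)}$. A prior with these chain laws is NTR with mean $Q$, and it is nondegenerate because $\Phi(1)<\Phi(2)<2\Phi(1)$.

If it has no partial ties, Theorem 3.1 gives $\varphi_k(c)=c^{(\Phi(k+1)-\Phi(k))/\Phi(1)}$. By (3), $cw(c)$ is a constant $\theta$, and
$$\int e^{-ku}(1-e^{-u})\,\rho(du)=\Phi(1)\,\frac{\theta}{\theta+k},\qquad k\ge0.$$
Uniqueness in the Hausdorff moment problem gives the stated form of $\rho$. Since $w(c)=\theta/c$ is not constant, $d=2$.

Conversely, this $\rho$ gives the beta-Stacy chain laws with $w(c)=\theta/c$. For $d=2$, the function $A(x)=\theta\Phi(1)\Lambda((x,\infty]^\complement)$ is submodular, so Theorem 3.1(ii) applies. ∎

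### Proof of Theorem 4.1

A Dirichlet process satisfies Condition 2 by [11]. For the converse, let $w$ be given by Theorem 3.1. Let $Q_n$ be the posterior mean, let $m^*$ be its survival function, and put $k(x)=\#\{j\le n:X_j>x\}$. By Condition 2 and the absence of partial ties, almost surely,
$$\text{on every hyperplane }\{y_i=b\},\text{ the measure }Q_n\text{ charges only observations.}\tag{17}$$

We use two known facts.

- **(a)** Suppose a univariate NTR prior has a pure-jump exponent with Lévy intensity $\nu(dt,du)$ and no fixed jumps. Given a sample $T_1,\dots,T_n$, the jumps at times other than the $T_j$ form a PRM with intensity $e^{-u\#\{j:T_j>t\}}\nu(dt,du)$. See [12], or [5, Section 11] with $d=1$.
- **(b)** The law of a Cox process determines the law of its directing measure [17, Chapter 3].

*Step 1: the posterior along a path.* Fix rational points $x\le x'$ in $(0,1)^d$. Let $\gamma$ be the polygonal path from $0$ through $x$ and $x'$ to $(1,\dots,1)$, parametrized so that $m(\gamma(t))=1-t$. Let $T_j$ be the first time at which $X_j>\gamma(t)$ fails. The $T_j$ are a sample from the survival function $S\circ\gamma$, whose exponent is distributed as $t\mapsto H_w(1-t)$. Let $\xi$ be the point process of the jumps of this exponent at times other than the $T_j$. Given $T_1,\dots,T_n$, it is the PRM described in (a).

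Given $X_1,\dots,X_n$, the exponent has independent increments by Condition 2, and it is still pure-jump. A fixed jump at time $t$ requires $Q_n$ to charge the set of points with exit time $t$. This set lies in the hyperplanes through $\gamma(t)$, so by (17) the time $t$ is one of the $T_j$. Thus $\xi$ is also a PRM given $X_1,\dots,X_n$.

Applying (b) conditionally on $T_1,\dots,T_n$, we see that the two conditional intensities of $\xi$ agree almost surely.

*Step 2: the posterior mean in a box.* The observed coordinates cut $(0,1)^d$ into open boxes. On each box, $k(\cdot)$ is a constant $k$ and $m^*$ is continuous. If $x\le x'$ are rational points in one box, Step 1 and (2) give
$$\frac{m^*(x')}{m^*(x)}=\exp\Big(-\int_{m(x')}^{m(x)}\frac{w(v)}{vw(v)+k}\,dv\Big)=\frac{\varphi_k(m(x'))}{\varphi_k(m(x))}.$$
Any two rational points of a box have a common rational lower bound in it. Hence $m^*=\zeta\,\varphi_k\circ m$ on the box, for a constant $\zeta>0$. By (17), the jump of $m^*$ across the common face of two adjacent boxes is constant along that face.

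*Step 3: matching the boxes.* First take $n=1$. Consider the box below $X_1$, where $k=1$, and its neighbour in the first coordinate, where $k=0$. On their common face, $\zeta\varphi_1(m)-\zeta'm$ is constant, while $m$ takes all values in $(m(X_1),1-X_{1,1})$. Thus $\varphi_1$ is affine on this interval, almost surely. Since $X_1$ has full support, $\varphi_1$ is affine on $(0,1)$. By (16), $w$ is a constant $M$, and so $\varphi_k(c)=(Mc+k)/(M+k)$.

For general $n$, it follows that on each box $m^*$ is a constant multiple of $Mm+k(\cdot)$. Since $d\ge2$, the function $m$ is non-constant on every face, whereas the jump of $m^*$ is constant. The multiples on adjacent boxes are therefore equal. Letting $x\downarrow0$ identifies their common value as $1/(M+n)$. Hence, for every $n$,
$$Q_n=\frac{MQ+\sum_{j=1}^n\delta_{X_j}}{M+n}\qquad\text{almost surely.}$$
By [3], a sequence with these predictive distributions is directed by a Dirichlet process with parameter $MQ$. ∎

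## 6. Discussion and Outlook

Theorem 3.1 shows that the partial ties produced by the priors of [5] are largely unavoidable. Under Condition 1, any construction that is neutral along all chains and allows a general Lévy intensity must produce them. They can be avoided for a family of beta-Stacy laws in the plane, and only for the Dirichlet law in higher dimensions.

Three questions are left open. The bivariate priors were obtained as subsequential limits, and we have no closed form for their posteriors. We do not know whether the requirement on atoms in Condition 2 can be dropped. Finally, it would be useful to bound the probability of a partial tie from below in terms of the distance from the chain laws of Theorem 3.1.
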